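# Automata Learning with Alphabet Abstraction Refinement in One Round per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alphabet abstraction refinement, due to Howar, Steffen and Merten, learns a deterministic system over a possibly infinite alphabet, together with the coarsest refinement of a given abstraction that preserves determinism. For $n$ states and $k$ letter classes it takes up to $n+k$ rounds, and $k$ can be exponential in $n$. We allow hypotheses to contain abstract letters with no known concrete instance. Then $n$ queries to a perfect equivalence oracle and $O(n^2m)$ membership queries suffice, where $m$ bounds the length of counterexamples. This count includes the queries that the learner spends on classifying letters. Listing a representative of every class costs another $k$ equivalence and $kn^2$ membership queries. Deterministic learners need $n$ equivalence queries. For $k\ge n$, even randomized learners need order $n^2m$ membership queries, provided their hypotheses classify letters using at most a small constant times $nm$ prefixes and suffixes in total.

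## 1 Introduction

The inputs of a protocol entity or a software component carry data, and there are usually too many of them to try one by one. Active automata learning [1] is therefore applied to classes of inputs. If the classes are too coarse, a deterministic system appears non-deterministic. Howar, Steffen and Merten [5] let the learner repair this itself. It splits a class whenever a prefix and a suffix tell two of its letters apart. Their main theorem says that, given a perfect equivalence oracle, a terminating run ends with a correct model over the coarsest determinism preserving refinement of the initial abstraction.

The method has two costs that grow with the number $k$ of classes. First, each new class comes from a counterexample, although a system with $n$ states may have exponentially many classes. Second, the refined abstraction is defined by experiments on the system. Classifying a single letter of a counterexample may thus take $k-1$ membership queries, which the analysis in [5] does not charge.

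In this paper we obtain the same abstraction and a correct minimal model at a cost bounded independently of $k$. The hypothesis provides in advance for every way in which a letter could act on the states found so far, whether or not such a letter has been seen. Every counterexample then yields a new state. The table compares the bounds. Here $m$ bounds the length of counterexamples and $\kappa=\min(n,k)$.

| Algorithm | Classification | Equivalence queries | Membership queries |
|---|---|---|---|
| [5] | free | $n+k$ | $O(kn^2+m(n+k))$ |
| [5] | charged | $n+k$ | $O(kn^2+mk(n+k))$ |
| Theorems 1 and 2 | charged | $n$ | $O(nm\kappa+n^2\min(\kappa,m))\subseteq O(n^2m)$ |
| Corollary 1 (lists representatives) | charged | $n+k$ | $O(kn^2+nm\kappa)$ |

We also prove lower bounds. Deterministic learners need $n$ equivalence queries over an infinite alphabet (Theorem 3). Theorem 4 concerns randomized learners whose abstractions use at most a small constant times $nm$ prefixes and suffixes in total. Ours uses $2n$. For $k\ge n$ such learners need $\Omega(n^2m)$ membership queries, however many equivalence queries they ask. For $k\le n\le m\le k^{O(1)}$ they need $\Omega(knm)$ queries of the two kinds together. Both bounds match our algorithm.

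**Related Work:** Closest to our work, besides [5], are the state-local abstractions of Isberner, Howar and Steffen [7]. They keep one abstraction per state, so that the global classes need not be enumerated. Local classes are still created from counterexamples, and there can be order $n^2$ of them. Our abstraction is also assembled from local information, but no round is spent on a local class.

Learners for symbolic automata [2,4,6,10] solve a different problem. They produce explicit predicates, and their cost depends on the difficulty of learning these. As Irie, Waga and Suenaga [6] point out, the classes of [5] are instead defined by evaluating the system. The same holds for ours.

We use the discrimination trees of Kearns and Vazirani [8] and the counterexample decomposition of Rivest and Schapire [11]. Argyros and D'Antoni [2] already decide whether a letter belongs to a transition by passing a word through such a tree. Over a fixed finite alphabet, the dependence on $m$ can be made logarithmic [11] or removed [3]. Theorem 4 shows that, within its restriction on hypotheses, neither improvement carries over to abstraction refinement. Its proof embeds a search problem akin to clustering with same-cluster queries, where placing an item costs about as many queries as there are clusters (see [9]).

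**Outline:** Section 2 fixes the model. Section 3 develops the algorithm and Section 4 proves the lower bounds. Section 5 runs the algorithm on an example, and Section 6 concludes.

## 2 Alphabet Abstraction Refinement

### 2.1 Determinism Preserving Abstraction

A *system* is a deterministic Mealy machine with countably many states, a countable input alphabet $\Sigma$ and a finite output alphabet $\Gamma$. For $w\in\Sigma^+$, let $f(w)$ be the last output produced on $w$. Put $u\sim v$ if $f(ue)=f(ve)$ for all $e\in\Sigma^+$. The index $n$ of $\sim$ is the least number of states of a machine computing $f$.

The learner is given a finite abstraction $\alpha:\Sigma\to\Sigma_A$, which it can evaluate for free, and at least one concrete letter. An abstraction *preserves determinism* if words with the same letterwise image have the same output.

**Definition 1 (Letter classes).** *Put $c\approx c'$ if $\alpha(c)=\alpha(c')$ and $f(pce)=f(pc'e)$ for all $p,e\in\Sigma^*$. Let $k$ be the index of $\approx$.*

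Replacing letters one at a time shows that $\approx$ preserves determinism. Conversely, two letters identified by a determinism preserving refinement of $\alpha$ satisfy Definition 1. So $\approx$ is the coarsest such refinement.

A class is determined by its $\alpha$-value and its action on the $n$ states. Hence $k\le|\Sigma_A|(n|\Gamma|)^n$. For $|\Gamma|\ge2$, a system with one letter for each possibility attains this bound.

### 2.2 Hypotheses and Queries

**Definition 2 (Hypothesis).** *A hypothesis $H$ consists of*

- *a finite set $P\subseteq\Sigma^*$ of prefixes and a finite set $E\subseteq\Sigma^*$ of suffixes, together called its contexts;*
- *a rule that computes an abstract letter $\beta(c)$ from $\alpha(c)$ and the values $f(pce)$, for $p\in P$ and $e\in E$;*
- *a finite Mealy machine over the abstract letters.*

*We write $H(w)$ for the last output of this machine on the letterwise image $\beta(w)$.*

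The hypotheses of [5] have this form, with one prefix and one suffix for each split. There, every abstract letter also has a known concrete representative. We drop that requirement.

A *membership query* returns $f(w)$. An *equivalence query* is accepted if $H=f$. Otherwise the teacher returns an arbitrary $w\in\Sigma^+$ with $H(w)\ne f(w)$. Let $m\ge1$ bound the lengths of these counterexamples. As in [5], the teacher's work is not counted. Every value of $f$ that the learner uses is counted.

## 3 Refinement in One Round per State

The learner maintains a binary *state tree*. Each inner node carries a pair $(e,o)\in\Sigma^+\times\Gamma$. It sends a word $u$ to its yes-child if $f(ue)=o$, and to its no-child otherwise. The leaves are labelled by words, which form a set $S$. Let $[u]$ be the label of the leaf that $u$ reaches. Computing it takes at most $|S|-1$ queries.

Initially there is one leaf, labelled $\varepsilon$. We keep the invariant that every label reaches its own leaf. Since $u\sim v$ implies $[u]=[v]$, the labels are pairwise inequivalent, and $|S|\le n$.

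**Definition 3 (Hypothesis of a state tree).** *The abstract alphabet is the whole set $\Sigma_A\times(S\times\Gamma)^S$, and*
$$\beta(c)=\big(\alpha(c),\ ([sc],f(sc))_{s\in S}\big).$$
*The machine has states $S$ and initial state $\varepsilon$. In state $s$ it takes its successor and its output from the $s$-component of the abstract letter.*

The tree itself describes this hypothesis, so the abstract alphabet is never listed. The prefixes are the words in $S$. The suffixes are $\varepsilon$ and the words at inner nodes. As the tree only grows, a whole run uses at most $2n$ contexts.

**Lemma 1.** *If $c\approx c'$, then $\beta(c)=\beta(c')$. If $H=f$, then the converse holds as well, and $|S|=n$.*

**Proof:** The first claim holds because $\beta(c)$ depends only on $\alpha(c)$ and on values $f(pce)$. Let $H=f$ and $\beta(c)=\beta(c')$. Then $\alpha(c)=\alpha(c')$, and
$$f(pce)=H(pce)=H(pc'e)=f(pc'e)$$
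for all $p,e$. Moreover, a machine with $|S|$ states computes $f$, so $n\le|S|$. □

Let $w=c_1\cdots c_\ell$ be a counterexample. A *trace* is a sequence $g_0,\dots,g_{\ell-1}$ in $S$ with $g_0=\varepsilon$. The *exact trace* is given by $s_0=\varepsilon$ and $s_i=[s_{i-1}c_i]$. The following procedure applies the decomposition of [11] to a trace that need not be exact.

**Try$(g)$.** Query $y_i=f(g_ic_{i+1}\cdots c_\ell)$ for $0\le i<\ell$. Fail if all these values are equal. Otherwise take the first $i$ with $y_{i-1}\ne y_i$, and fail if $[g_{i-1}c_i]\ne g_i$. Otherwise replace the leaf $g_i$ by a node $(c_{i+1}\cdots c_\ell,\,y_i)$ with yes-leaf $g_i$ and no-leaf $g_{i-1}c_i$.

**Lemma 2.** *A successful call of Try adds one state and preserves the invariant. Try succeeds on the exact trace.*

**Proof:** The suffix $e=c_{i+1}\cdots c_\ell$ is nonempty, since $i<\ell$. Both $g_i$ and $g_{i-1}c_i$ reach the new node. There $f(g_ie)=y_i$ and $f(g_{i-1}c_ie)=y_{i-1}\ne y_i$, so each continues to its own leaf. The other labels are unaffected.

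For the exact trace, $y_0=f(w)$ and $y_{\ell-1}=f(s_{\ell-1}c_\ell)=H(w)$. These differ, and $[s_{i-1}c_i]=s_i$ holds by definition. □

An exact trace can cost about $n$ queries per letter, which is wasteful when $k$ is small. The learner therefore also keeps a private *letter tree*, which is not part of any hypothesis. Its inner nodes carry triples $(p,e,o)$ and test a letter $c$ for $f(pce)=o$. Its leaves are labelled by letters, which form a set $Z$. Let $\rho(c)$ be the label that $c$ reaches. The tree starts as one leaf carrying any known letter. Again every label will reach its own leaf, so $|Z|\le k$.

The algorithm stores all answers, so that no membership query is repeated. Each round proceeds as follows.

1. Submit the hypothesis of the state tree. Stop if it is accepted. Otherwise let $c_1\cdots c_\ell$ be the counterexample.
2. Compute the trace $g_i=[g_{i-1}\rho(c_i)]$ and call Try$(g)$. If it succeeds, end the round.
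3. Compute the exact trace $s$. By Lemma 2 it differs from $g$. Let $i$ be the first index where they differ, and let $a=\rho(c_i)$. The words $s_{i-1}c_i$ and $s_{i-1}a$ part at some node $(e,o)$ of the state tree. In the letter tree, replace the leaf $a$ by a node $(s_{i-1},e,f(s_{i-1}ae))$ with yes-leaf $a$ and no-leaf $c_i$. Then call Try$(s)$.

In step 3, both $a$ and $c_i$ reach the new node, and $f(s_{i-1}c_ie)\ne f(s_{i-1}ae)$. So the invariant of the letter tree is preserved.

**Theorem 1 (Optimal abstraction in $n$ rounds).** *Given a perfect equivalence oracle, the algorithm terminates if and only if $n$ is finite. In that case:*

- *it asks exactly $n$ equivalence queries;*
- *the final $\beta$ induces the coarsest determinism preserving refinement of $\alpha$, and no earlier $\beta$ separates two letters of one of its classes;*
- *the final machine has $n$ states and predicts the output of the system on every word.*

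**Proof:** By Lemma 2, every rejected hypothesis adds exactly one state. Since $|S|\le n$, the algorithm terminates when $n$ is finite. If it terminates, Lemma 1 gives $n=|S|<\infty$, so there were $n-1$ rejections and one acceptance. The statements about $\beta$ are also in Lemma 1, and the accepted hypothesis equals $f$. □

**Theorem 2 (Complexity).** *Let $n$ be finite and $\kappa=\min(n,k)$. The algorithm asks at most*
$$2nm\kappa+n^2\min(\kappa,m)+2n^2$$
*membership queries. This is always $O(n^2m)$, and it is $O(nm\kappa)$ if $k\ge n$ or $m\ge n$.*

**Proof:** There are $n-1$ counterexamples, and each execution of step 3 enlarges $Z$. So step 3 is executed at most $\kappa-1$ times, and $|Z|\le\kappa$. Queries arise in four places.

- Evaluating $\rho$ costs at most $nm(\kappa-1)$ queries in total.
- Exact traces cost at most $(\kappa-1)mn$ queries.
- The values $[g_{i-1}\rho(c_i)]$ cost at most $n^2m$ queries. Each of these queries has the form $sae$, with $s\in S$, $a\in Z$ and $e$ a suffix in the final state tree. So there are also at most $n^2\kappa$ of them.
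- There are at most $2n$ calls of Try, each costing at most $m+n$ queries.

The sum is the stated bound. □

If evaluating $\beta$ is free, as in the analysis of [5], exact traces are free. Calling Try only on them takes at most $nm$ queries in total.

The final hypothesis does not say which abstract letters have concrete instances. If this is wanted, the learner can now force the teacher to supply them as single letters.

**Corollary 1 (Representatives).** *After termination, at most $k$ further equivalence queries and $kn^2$ further membership queries yield a representative of each class and the transition table over the $k$ classes.*

**Proof:** If $|\Gamma|=1$, the classes are those of $\alpha$, and nothing has to be refined or learned beyond the representatives that accompany $\alpha$ in [5]. So let $|\Gamma|\ge2$.

Let $K$ be the set of $\beta$-values of the letters collected so far, starting with one letter. Add to the final machine a new initial state without incoming transitions. It has the same successors as $\varepsilon$. It has the same outputs on letters in $K$, and different outputs on all other letters.

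This hypothesis is correct on all words of length at least two. Its counterexamples are exactly the letters $c$ with $\beta(c)\notin K$. Collect the returned letter and repeat. By Lemma 1, the $k$-th query is accepted. Computing $\beta(c)$ takes at most $n(n-1)+n=n^2$ queries and gives all transitions and outputs for $c$. □

## 4 Lower Bounds

In this section $\alpha$ is constant and $\Gamma=\{0,1\}$. Hypotheses are those of Definition 2 and may have any number of states.

### 4.1 Equivalence Queries

**Theorem 3.** *Let $\Sigma$ be infinite. For every deterministic learner and every $n$, there are a system with at most $n$ states and a teacher that refutes each of the first $n-1$ hypotheses by a word of length two. This holds regardless of the number of membership queries.*

**Proof:** For distinct letters $a_1,b_1,a_2,b_2,\dots$, let $f_j(w)=1$ exactly if $w$ ends in $a_ib_i$ for some $i\le j$. A machine with $j+1$ states computes $f_j$.

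Answer the membership queries between the $(j-1)$-st and the $j$-th equivalence query according to $f_{j-1}$. At the $j$-th equivalence query, for $j<n$, pick three letters $a_j,b_j,z_j$. They must not have been picked before, nor have occurred in any query or context so far, including those of the current hypothesis $H$.

For contexts $p,e$ of $H$, a word $pce$ contains at most one letter picked now or later. Its output is therefore $f_{j-1}(pce)$, whatever is picked later. So $H$ is already a fixed function, and it gives $a_j,b_j,z_j$ the same abstract letter. Thus $H(a_jb_j)=H(z_jz_j)$, while the true outputs are $1$ and $0$. Return the word on which $H$ is wrong. The last $f_j$ constructed agrees with all answers given. □

### 4.2 A Family of Hard Systems

For membership queries, the idea is to build a counterexample from many short blocks, only one of which exposes new states. Ruling out a block requires guessing a hidden colour, so it costs about as many queries as there are colours.

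Fix integers $d\ge2$, $r\ge8$ and $R,B\ge1$. Consider $RB$ *cells*, arranged in $R$ rows of $B$ cells. The alphabet is known to the learner and consists of

- an end marker $\#$;
- a *reference letter* $(i,x)$ for each *position* $i\in\{1,\dots,d\}$ and *colour* $x\in\mathbb Z_r$;
- letters $v_1,\dots,v_d$ for each cell $v$, where $v_i$ has position $i$.

A *configuration* $X$ gives each cell $v$ a vector $X_v\in\mathbb Z_r^d$, which lists the colours of its letters. In each row exactly one cell, the *needle*, has a vector with sum $1$. All other cells have sum $0$.

A *block* is a word of $d$ letters with positions $1,\dots,d$ in this order. Its vector and its sum are those of its colours. The blocks $v_1\cdots v_d$ are called *native*. A block is *valid* if its sum is $0$, or if

- **Variant I:** it is the native block of a needle;
- **Variant II:** its vector is the vector of a needle.

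Let $f(w)=1$ exactly if $w$ is a sequence of valid blocks followed by one $\#$. All native blocks are valid. Let $w_j$ consist of the native blocks of row $j$ followed by $\#$. Then $|w_j|=dB+1$ and $f(w_j)=1$.

A machine for $f$ uses a start state, a sink, and one state for each pair of a position below $d$ and a partial sum. It also has a state for each proper nonempty prefix of a needle block, read as a sequence of letters in Variant I and of colours in Variant II. Such a prefix determines its position and partial sum, so the machine can fall back to the pair states when the input leaves these prefixes. Hence
$$2+(d-1)(r+R)\quad\text{states suffice.}\tag{1}$$

The *twin* $\tilde c$ of a letter $c$ is the reference letter with the same position and colour, and $\#$ is its own twin. We have $c\approx\tilde c$, except for the letters of needles in Variant I. So the number of classes is at most
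$$dr+dR+1\ \text{ in Variant I},\qquad dr+1\ \text{ in Variant II}.\tag{2}$$

### 4.3 The Teacher

Choose $X$ uniformly at random and put $N=r^{d-1}$. Fix a deterministic learner that asks at most $q$ membership queries and uses at most $t$ distinct contexts in total, where
$$q\le\frac{rRB}{2000d},\qquad t\le\frac{RB}{400d}.\tag{3}$$
In Variant II assume also that it asks at most $q'$ equivalence queries, where
$$G:=2R+q+q'+t+t^2\le N/16.\tag{4}$$

The teacher consults $X$ only through three kinds of *steps*. The sequence of steps and their outcomes is the *record*. Initially all cells are *closed*. Opening a cell enters its vector in the record.

- **Open$(v)$** opens the closed cell $v$.
- **Probe$(b)$** applies to a non-native block $b$ containing a letter of a closed cell. If the sum of $b$ is $0$ or $1$, the probe is a *hit* and opens all closed cells occurring in $b$. Otherwise it is a *miss*. After a miss, the teacher applies Open to each closed cell that now occurs in $\lfloor r/8\rfloor$ misses.
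- **Guess$(Y)$** is used only in Variant II. It applies to a vector $Y$ of sum $1$ outside a list $L$, which is initially empty. It opens all closed cells with vector $Y$ and adds $Y$ to $L$. The record then shows whether $Y$ is the vector of a needle. If so, the guess is *successful*.

The teacher *evaluates* a block as follows. A native block is valid. Any other block containing a letter of a closed cell is probed, and a miss shows that it is invalid. In the remaining cases its vector $Y$ is known. This settles validity, except in Variant II when $Y$ has sum $1$ and $Y\notin L$. Then Guess$(Y)$ settles it.

A sequence of blocks is evaluated from left to right, up to its first invalid block. This produces at most one miss and at most one unsuccessful guess. A membership query is answered by evaluating its blocks, or by $0$ if it is not a sequence of blocks followed by $\#$.

An equivalence query is answered in two stages.

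*Stage 1: contexts.* Suppose a new prefix $p$ is a sequence of blocks followed by a word $p'$ with $|p'|<d$. Evaluate these blocks, and apply Open to the closed cells occurring in $p'$. Treat likewise each new suffix $e$ that consists of a word $e'$ with $|e'|<d$, a sequence of blocks, and $\#$.

In Variant II, consider also each new pair $(p,e)$ of these shapes. At most one reference letter $c$ makes $p'ce'$ a block of sum $1$. Guess the vector of this block if it is not in $L$.

*Stage 2: counterexample.* A *reference word* is a word over the reference letters and $\#$. Define $\hat f$ on reference words like $f$, but count a block as valid only if it has sum $0$ or its vector has been successfully guessed.

If $H$ and $\hat f$ differ on a reference word of length at most $dB+1$, take the first such word $y$ in a fixed order and evaluate it as for a membership query. If this produces a successful guess, repeat Stage 2. Otherwise return $y$.

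If there is no such word, return $w_j$ for the first row $j$ whose needle is closed. If there is no such row either, the teacher *gives up*, and answers truthfully in any way from then on.

**Lemma 3.** *Until the teacher gives up, all its answers are correct and are determined by the record and the learner's queries. There are at most $q+t$ misses and, in Variant II, at most $G$ guesses.*

**Proof:** Consider contexts $p,e$ after Stage 1. If $p$ lacks the shape described there, or if $e$ is nonempty and lacks it, then $f(pce)=0$ for all $c$. If $e$ is empty, then $f(pc)=1$ exactly if $c=\#$ and $p$ is a sequence of valid blocks. In the remaining case, $f(pce)=1$ exactly if the block sequences of $p$ and $e$ are valid and $p'ce'$ is a valid block.

So the record determines $f(pce)$ whenever $c$ is $\#$ or a reference letter. It therefore determines $H$ on reference words, and hence the choices in Stage 2.

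Next, $f(pce)=f(p\tilde ce)$ for every letter $c$ of a closed cell. Indeed, if $p'ce'$ is a block, then $p'e'$ is nonempty and contains no letter of a closed cell. The block is then not native, and its validity depends only on its vector. The same equation holds for letters of non-needles, since they are equivalent to their twins. Consequently $H(w_j)=H(\tilde w_j)$ whenever the needle of row $j$ is closed.

If Stage 2 returns $y$, its evaluation produced no successful guess, so $f(y)=\hat f(y)\ne H(y)$. Suppose it returns $w_j$. The vector of the closed needle has sum $1$ and is not in $L$. Thus
$$H(w_j)=H(\tilde w_j)=\hat f(\tilde w_j)=0\ne f(w_j).$$

Reference words cause no probes, so there are at most $q+t$ misses. At most $R$ guesses are successful. There is at most one unsuccessful guess for each membership query, context, pair of contexts, and pass through Stage 2. There are at most $q'+R$ such passes. The total is at most $G$. □

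### 4.4 Membership Queries

By Lemma 3, each step is determined by the preceding record. Conditioned on the record, $X$ is therefore uniform on the *consistent* configurations. These are the ones that have the disclosed vectors, give every missed block a sum outside $\{0,1\}$, and give no closed cell a vector in $L$.

**Lemma 4.** *Conditioned on the record before any step:*

(a) *A probe hits with probability at most $4/r$, even when the locations of all needles are given.*

(b) *In a row with a closed needle and $U$ closed cells, each closed cell is the needle with probability at most $4/U$.*

(c) *A guess opens the needle of a given row with probability at most $2/N$.*

**Proof:** Let $u$ be closed. Fix the vectors of the other cells and the sum of $X_u$, which leaves $N$ candidates for $X_u$. A non-native block in which $u$ occurs contains a nonempty proper subset of the letters of $u$. So its sum takes each value for exactly $N/r$ candidates.

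The cell $u$ occurs in at most $r/8$ misses, which exclude at most $(r/8)(2N/r)=N/4$ candidates. The list $L$ excludes at most $N/16$. At least $N/2$ candidates remain.

For (a), take a closed cell $u$ occurring in the probed block. Condition on the vectors of all other cells, which also fixes the locations of the needles. At most $2N/r$ candidates give a hit. For (c), condition on the needle being $u$ and on the other vectors. At most one candidate equals the guess.

For (b), let $u\ne v$ be closed cells of the row. Fix all other vectors in a way that has a consistent extension with needle $u$. There are at most $N^2$ such extensions.

To build a consistent extension with needle $v$, first choose $X_u$ of sum $0$, respecting the misses that involve $u$ but not $v$. Then choose $X_v\notin L$ of sum $1$, respecting all misses that involve $v$. By the count above, each choice can be made in at least $N/2$ ways. Hence $\Pr[u\text{ is the needle}]\le4\Pr[v\text{ is the needle}]$. This is trivially true for $v=u$ too, and summing over all closed $v$ proves (b). □

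**Lemma 5.** *The teacher gives up with probability at most $3/8$.*

**Proof:** The number of steps is bounded, by Lemma 3 and because every hit and every Open step opens a cell. We may therefore sum the conditional estimates of Lemma 4 over the steps.

Let $\pi$ be the number of probes and $\omega$ the number of Open steps. By Lemma 4(a), the expected number of hits is at most $(4/r)\mathbb E\pi\le\mathbb E\pi/2$. Hence $\mathbb E\pi\le2(q+t)$.

The words $p'$ and $e'$ cause at most $dt$ Open steps. Each miss involves at most $d$ cells, and $\lfloor r/8\rfloor\ge r/16$. So $\omega\le dt+16d(q+t)/r$. The expected number of cells opened by Open steps and probes is thus at most
$$M:=\mathbb E\omega+\frac{4d}{r}\,\mathbb E\pi\ \le\ dt+\frac{24d(q+t)}{r}\ \le\ 4dt+\frac{24dq}{r}\ \le\ \frac{RB}{40},$$
where we used $r\ge8$ and (3).

Call a row *live* if its needle is closed and at least $B/2$ of its cells are closed. All rows start live. A row stops being live in one of three ways.

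1. *An Open step or a probe opens its needle.* By Lemma 4(b), an Open step does this to a live row with probability at most $8/B$. By (a) and (b), a probe does it to at most $d(8/B)(4/r)$ live rows in expectation. The expected number of such rows is at most $8M/B$.
2. *A guess opens its needle.* By (c) and (4), the expected number of such rows is at most $2RG/N\le R/8$. In Variant I there are none.
3. *More than $B/2$ of its cells are open while its needle is closed.* Guesses open only needles, so the expected number of such rows is at most $2M/B$.

In expectation at most $10M/B+R/8\le3R/8$ rows stop being live. The teacher gives up only if all $R$ rows do. Markov's inequality completes the proof. □

Say that a budget is *insufficient for $(n,k,m)$* if, for every randomized learner, there are a teacher and a system with at most $n$ states and $k$ classes with the following property. With probability at least $5/8$, every hypothesis submitted within the budget is refuted by a counterexample of length at most $m$.

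**Theorem 4 (Lower bounds for membership queries).**

(i) *There is a constant $\eta>0$ such that, for $\kappa=\min(n,k)\ge33$ and $m\ge4$, the following budget is insufficient: $\eta\kappa^2m$ membership queries, $\eta\kappa m$ contexts, and any number of equivalence queries.*

(ii) *For every integer $h\ge1$ there are $\eta_h>0$ and $k_h$ such that, for $k_h\le k\le n\le m\le k^h$, the following budget is insufficient: $\eta_hknm$ queries of each kind and $\eta_hnm$ contexts.*

**Proof:** Stop the learner before it exceeds its budget. Lemma 5 applies to each outcome of its coins, and averaging over $X$ gives one fixed system, as in Yao's principle [12]. It remains to choose the parameters.

For (i), use Variant I with
$$d=2,\qquad r=R=\lfloor(\kappa-1)/4\rfloor,\qquad B=\lfloor(m-1)/2\rfloor.$$
Then $r\ge8$, $r\ge\kappa/5$, $B\ge m/4$ and $dB+1\le m$. By (1) and (2) there are at most $2+2r\le n$ states and $4r+1\le k$ classes. Condition (3) holds with $\eta=1/400000$.

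For (ii), use Variant II with
$$d=4h+2,\qquad r=\Big\lfloor\frac{k}{2d}\Big\rfloor,\qquad R=\Big\lfloor\frac{n}{2d}\Big\rfloor,\qquad B=\Big\lfloor\frac{m}{2d}\Big\rfloor.$$
Let $k\ge16d$. Then $r\ge8$, and rounding loses at most a factor of two in each parameter. There are at most $2+(d-1)n/d\le n$ states and $k/2+1\le k$ classes, and $dB+1\le m$. Condition (3) holds with $\eta_h=1/(128000d^4)$. Finally,
$$G\le6(nm)^2\le6k^{4h},\qquad N\ge k^{4h+1}/(4d)^{d-1},$$
so (4) holds for all sufficiently large $k$. □

Our algorithm uses at most $2n$ contexts. For $k\ge n$, and in the range of (ii), it meets the restriction on contexts once $m$ exceeds a constant. In these two ranges Theorems 2 and 4 determine the total query complexity of learners so restricted: it is $\Theta(nm\min(n,k))$.

The algorithm of [5] uses at most $2k$ contexts. For $k=n$ and $m=n^2$ its stated bound is $O(n^3)$, whereas Theorem 4(i) gives $\Omega(n^4)$. That bound therefore depends on classification being free.

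## 5 An Example Run

We use the protocol entity of [5]. It receives messages $\mathit{msg}_i$ with sequence number $i$. If its buffer is empty and $i$ has the expected parity, initially even, it stores the message, outputs $\mathit{ind}$ and switches the expected parity. On $\mathit{recv}$ it empties a full buffer and outputs $\mathit{ack}(b)$, where $b$ is the parity of the stored message. In all other cases it outputs "$-$". The initial abstraction distinguishes only messages from $\mathit{recv}$, and the letter tree starts with $\mathit{msg}_0$.

| Round | Counterexample | $H$ | $f$ | New node | New state |
|---|---|---|---|---|---|
| 1 | $\mathit{msg}_{72}\,\mathit{recv}$ | $-$ | $\mathit{ack}(0)$ | $(\mathit{recv},-)$ | $\mathit{msg}_{72}$ |
| 2 | $\mathit{msg}_{72}\,\mathit{recv}\,\mathit{msg}_{73}$ | $-$ | $\mathit{ind}$ | $(\mathit{msg}_{73},-)$ | $\mathit{msg}_{72}\,\mathit{recv}$ |
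| 3 | $\mathit{msg}_{72}\,\mathit{recv}\,\mathit{msg}_{73}\,\mathit{recv}$ | $\mathit{ack}(0)$ | $\mathit{ack}(1)$ | $(\mathit{recv},\mathit{ack}(0))$ | $\mathit{msg}_{72}\,\mathit{recv}\,\mathit{msg}_{73}$ |

The fourth hypothesis is accepted. Its abstraction has three nonempty classes: even messages, odd messages and $\mathit{recv}$.

Now give the entity any number of further commands that move between these four states, such as resets. The same state tree still defines a correct hypothesis, and its abstraction separates the new commands exactly as far as necessary. No further round is needed.

## 6 Conclusion

If hypotheses may contain abstract letters without representatives, the coarsest determinism preserving abstraction and a minimal model can be learned with one equivalence query per state and $O(n^2m)$ membership queries. The number of rounds is optimal for deterministic learners. Under the stated restriction on contexts, the total number of queries is optimal up to a constant factor for $k\ge n$, and for $k\le n\le m\le k^{O(1)}$.

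Our bounds need not match when $k$ is much smaller than $n$ and $m$ is either below $n$ or superpolynomial in $k$. We also leave open the complexity for learners that use many more contexts, and whether the $kn^2$ queries of Corollary 1 are needed in this model.
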